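# Universally Consistent Distributionally Robust Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Q-learning seeks the policy that performs best when rewards and transitions are perturbed within a divergence ball. Liu et al. (2022) proved convergence for Kullback–Leibler (KL) balls, given a finite state space and a simulator that can be queried repeatedly at any state-action pair. Later guarantees either keep the state space finite or impose regularity on the environment.

We show that no regularity is needed. We give a model-free algorithm that converges almost surely to the optimal robust Q-function, in $L^1$ of the sampling distribution, for every measurable MDP on a standard Borel state space with finitely many actions and bounded rewards. One positive Harris recurrent trajectory suffices. The result covers every superlinear $\phi$-divergence, including KL, and no algorithm achieves it for any other $\phi$-divergence. For general exploratory trajectories, we give a necessary and sufficient condition for learning the robust Q-values of the visited states.

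## 1. Introduction

A policy trained in one environment is often used in a slightly different one. Distributionally robust reinforcement learning (RL) prepares for this by optimizing against the worst model near the training model. Liu et al. (2022, Theorem 3.10) showed that the resulting Q-function can be learned without estimating the transition model. Their theorem rests on two features of the problem:

1. **Finitely many states.** Every table entry can be estimated separately, so the proof can use contraction in the supremum norm.
2. **Repeated queries.** The robust Bellman operator is nonlinear in the transition law, and their estimator handles this by drawing many samples at one state-action pair.

A system with continuous states, observed along one trajectory, has neither feature. It may never visit a state twice. Contacts, thresholds and switching rules can also make its dynamics discontinuous.

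In regression, neither difficulty prevents learning, since some estimators converge for every distribution of the data (Stone, 1977). This suggests the following question:

*Is there a distributionally robust Q-learning algorithm that converges on every measurable environment?*

### 1.1. Related Work

On finite spaces, finite-sample bounds for model-free KL-robust learning were proved by Wang et al. (2023a;b) and Wang et al. (2024). Wang et al. (2026) give model-based upper and lower bounds that nearly match in several regimes. Liang et al. (2023) prove convergence from one trajectory for Cressie–Read divergences, and Jiao & Li (2026) give single-trajectory rates for total variation. Wang & Zhang (2026) prove a central limit theorem for a small-radius approximation of the KL problem.

On continuous spaces, Lu et al. (2025) propose a deep robust Q-learning method, with a convergence theorem for the exact Bellman iteration. Ramani (2026) builds ambiguity sets around an empirical disturbance law. Huang et al. (2026) fit a transition model from independent samples on a compact state space. The analysis in *Least Squares for Robust Value Function Learning* (2026) uses continuous value functions and assumes that the KL dual optimizers stay away from zero.

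Without robustness, Q-learning on general spaces has been analyzed under Lipschitz assumptions (Shah & Xie, 2018) and under weak continuity of the kernel (Kara et al., 2023). Distribution-free consistency is known for optimal stopping (Kohler & Walk, 2013). For supervised online learning, Hanneke (2021) introduced a necessary condition on the input process, and Blanchard (2022) proved it sufficient. Blanchard et al. (2023) extended this theory to contextual bandits.

### 1.2. Our Contributions

Our main result, Theorem 3.7, proves almost sure convergence of the Q-iterates and of the robust values of their greedy policies. It assumes no continuity, function class, bounded density ratio, minimum transition probability or mixing rate. With independent queries, convergence also holds at almost every state-action pair.

We then determine how far such a result can go. It is achievable exactly for superlinear divergences (Theorem 4.1), and positive recurrence cannot be weakened to recurrence (Theorem 4.2). If accuracy is required only at the visited states, Theorem 3.9 identifies the exact condition on the trajectory. Every stationary trajectory satisfies it.

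### 1.3. Comparison with Existing Work

For a finite state space and a simulator, Theorem 3.7 gives the conclusion of Liu et al. (2022, Theorem 3.10), for a different algorithm. To our knowledge, it is the first convergence theorem for robust Q-learning on general state spaces that needs only measurability. Our guarantees are asymptotic, and we do not improve the finite-sample rates for finite spaces.

Several ingredients have earlier sources. Batched backups come from phased Q-learning (Kearns & Singh, 1999), refinement by visit counts from adaptive Q-learning (Sinclair et al., 2019), and histograms of targets from distributional RL (Bellemare et al., 2017). Limiting the reuse of each sample is central in Stone (1977) and Blanchard (2022). The new difficulty is that the learner's own errors enter its targets, where an adversary amplifies them over an infinite horizon.

## 2. Distributionally Robust Policy Learning on a Borel Space

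### 2.1. The Nominal Environment

Let $\mathcal S$ be a standard Borel space, let $\mathcal A$ be finite, and put $\mathcal X=\mathcal S\times\mathcal A$. At $x\in\mathcal X$, the reward has law $\nu^0_x$ and the next state has law $p^0_x$. Both kernels are Borel. The discount factor is $\gamma\in(0,1)$. We write $\mu f=\int f\,d\mu$.

**Assumption 2.1** (Bounded rewards). All rewards lie in $[0,R_{\max}]$.

This holds throughout. We rescale so that $R_{\max}=1-\gamma$, which puts all values in $[0,1]$.

The learner observes samples $(x_t,r_t,s'_t)$, where $x_t=(s_t,a_t)$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ samples and $x_t$. Given $\mathcal F_{t-1}$, we have $r_t\sim\nu^0_{x_t}$ and $s'_t\sim p^0_{x_t}$.

**Assumption 2.2** (Sampling). The sequence $(x_t)$ is a positive Harris recurrent Markov chain with invariant probability $\mu$. If $s'$ has law $\mu'=\int p^0_x\,\mu(dx)$, then for each $a$ the law of $(s',a)$ is absolutely continuous with respect to $\mu$.

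The second requirement is automatic along a trajectory ($s_{t+1}=s'_t$) of a stationary policy that gives every action positive probability. The first holds for independent queries $x_t\sim\mu$. Both hold for cyclic sweeps through a finite $\mathcal X$. The learner need not know $\mu$.

### 2.2. A Distributionally Robust Formulation

Fix $\delta>0$ and a lower semicontinuous convex function $\phi:[0,\infty)\to[0,\infty]$ that is finite near $1$, with $\phi(1)=0$. For a bounded random variable $X$, define

$$\rho(X)=\inf\{\mathbb E[LX]:\ L\ge0,\ \mathbb EL=1,\ \mathbb E\phi(L)\le\delta\}.$$

Replacing $L$ by $\mathbb E[L\mid X]$ shows that $\rho(X)$ depends only on the law of $X$. Also, $\rho$ is monotone, $\rho(0)=0$, and $\rho(X+c)=\rho(X)+c$.

We call $\phi$ *superlinear* if $\phi(z)/z\to\infty$ as $z\to\infty$. The KL divergence, with $\phi(z)=z\log z-z+1$, is superlinear. So are the $\chi^2$ divergence and the likelihood-ratio constraint defining conditional value-at-risk. We assume superlinearity except in Theorem 4.1.

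**Definition 2.3.** For Borel $Q:\mathcal X\to[0,1]$, the robust Bellman operator is

$$\mathcal T^{\rm rob}_\delta(Q)(x)=\rho(r)+\gamma\rho\Big(\max_aQ(s',a)\Big),\qquad r\sim\nu^0_x,\quad s'\sim p^0_x.$$

Lemma 2.4 below shows that this function is Borel. The operator is a $\gamma$-contraction in the supremum norm. Its fixed point is $Q^*$, and $V^*=\max_aQ^*(\cdot,a)$.

For a Borel policy $\pi:\mathcal S\to\mathcal A$, replacing the maximum by $Q(s',\pi(s'))$ defines $Q^\pi\le Q^*$ and $V^\pi(s)=Q^\pi(s,\pi(s))$. On finite spaces these are the usual worst-case values for rectangular uncertainty (Iyengar, 2005).

### 2.3. Continuity of the Worst Case

The link between uniform integrability and continuity of risk measures is classical (Jouini et al., 2006). We need the following quantitative form. Set

$$\omega(z)=\inf_{M\ge2}\{Mz+\delta M/\phi(M)\},\qquad z\ge0.$$

By superlinearity, $\omega$ is finite, concave, nondecreasing and continuous, with $\omega(0)=0$.

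**Lemma 2.4.** *If $X,Y$ take values in $[0,1]$ and $u\ge0$, then*

$$|\rho(X)-\rho(Y)|\le u+\omega\big(\mathbb E(|X-Y|-u)^+\big).\tag{1}$$

*In terms of their distribution functions, $|\rho(X)-\rho(Y)|\le\omega(\|F_X-F_Y\|_{L^2[0,1]})$.*

*Proof.* The ratio $\phi(z)/z$ is nondecreasing on $[1,\infty)$. Hence every feasible $L$ satisfies $\mathbb E[L;L>M]\le\delta M/\phi(M)$. With $D=(|X-Y|-u)^+\le1$,

$$|\mathbb E[L(X-Y)]|\le u+M\,\mathbb ED+\delta M/\phi(M).$$

This proves (1). For the second claim, take $u=0$ and use the quantile coupling, for which $\mathbb E|X-Y|=\|F_X-F_Y\|_{L^1[0,1]}$. □

## 3. Q-Learning on General State Spaces

### 3.1. Review of the Tabular Argument

Liu et al. (2022) construct an unbiased estimate of the robust Bellman operator at each pair, bound its variance, and apply stochastic approximation in the supremum norm.

Finitely many samples cannot determine a general measurable function uniformly, so we must allow large errors on small sets. A KL adversary can raise the probability of such a set from $\epsilon$ to about $\delta/\log(1/\epsilon)$. Thus the usual change of measure with a bounded density ratio is unavailable as well.

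We instead measure the average amount by which the error exceeds a level $u$. We will show that if this excess vanishes at level $u$, then it vanishes at level $\gamma u$.

### 3.2. The Algorithm

Fix nested finite Borel partitions of $\mathcal X$, indexed by depth $d\ge0$, with three properties:

- The cells of depth zero are the sets $\mathcal S\times\{a\}$.
- Each cell is the union of one or two cells of the next depth, called its children.
- The cells generate the Borel $\sigma$-field, and hence separate points.

Such partitions exist on every standard Borel space. On a cube, one can halve the coordinates in turn. A *node* is a cell together with its depth. A *step function* is constant on each cell of some depth.

At time $t$ the learner forms the target $v_t=V_{t-1}(s'_t)$, where $V_t=\max_aQ_t(\cdot,a)$.

**Definition 3.1.** Let $I$ be a batch of $n$ sample indices, and put $m(n)=1/\lceil\log_2(2n)\rceil$. Round each $r_j$ and $v_j$, $j\in I$, down to a multiple of $m(n)$, obtaining $\tilde r_j$ and $\tilde v_j$. The *backup* of $I$ is

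$$\widehat q(I)=\rho(\tilde r_j)+\gamma\rho(\tilde v_j)\in[0,1],\qquad j\text{ uniform on }I.$$

It can be computed from two histograms with $O(\log 2n)$ bins.

> **Algorithm 1** Robust Q-Learning on a Growing Tree
>
> **Initialization:** The leaves are the nodes of depth zero. Each has value $0$ and an empty batch.
>
> **For** $t=1,2,\dots$:
>
> 1. Observe $(x_t,r_t,s'_t)$ and compute $v_t$.
> 2. Add the sample to the batch $I$ of the leaf containing $x_t$.
> 3. If that leaf has depth $d$ and $|I|=2^d$, replace it by its children. Give each child the value $\widehat q(I)$ and an empty batch.
> 4. Let $Q_t(x)$ be the value of the leaf containing $x$.

**Remark 3.2.** By time $T$, the number of completed batches is at most

$$\sum_d\min\{|\mathcal A|2^d,\ T2^{-d}\}=O(\sqrt T).\tag{2}$$

Here and below, constants may depend on $|\mathcal A|$. Every leaf has depth at most $1+\log_2T$. The algorithm therefore stores $O(\sqrt T\log T)$ numbers and no transition model. On a finite space it stores $O(|\mathcal S||\mathcal A|\log T)$ numbers.

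Section 3.4 needs a variant that treats frequently repeated pairs separately, as Blanchard et al. (2023) do for repeated contexts.

**Definition 3.3.** For $J\in\mathbb N$, algorithm $\mathsf A_J$ also groups the visits to each individual pair into consecutive *private batches* of size $J$. Once a pair has a completed private batch, its Q-value is the backup of the latest one. Only the first $J$ visits to a pair are given to the tree. Algorithm 1 is $\mathsf A_\infty$.

### 3.3. Theoretical Guarantee

We begin with one batch. In the Hilbert space $L^2[0,1]\times L^2[0,1]$, define

$$Y_t=\big(\mathbb 1\{r_t\le\cdot\},\ \mathbb 1\{V^*(s'_t)\le\cdot\}\big).$$

Let $F(x)$ be the pair of distribution functions of $r$ and $V^*(s')$ at $x$. Then $\mathbb E[Y_t\mid\mathcal F_{t-1}]=F(x_t)$ and $\|Y_t-F(x_t)\|^2\le2$. Write $\mathbb E_I$ for the average over $j\in I$.

**Lemma 3.4.** *For every completed batch $I$, every $x$, and every $u\ge0$,*

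$$|\widehat q(I)-Q^*(x)|\le\gamma u+2m(|I|)+\omega\big(\mathbb E_I(|v_j-V^*(s'_j)|-u)^+\big)+2\omega\big(\|\mathbb E_IY_j-F(x)\|\big).$$

*Proof.* Removing the rounding costs at most $2m(|I|)$. Replace $v_j$ by $V^*(s'_j)$ using (1). Then replace the two empirical laws by the laws at $x$, using the second part of Lemma 2.4. The resulting value is $\mathcal T^{\rm rob}_\delta(Q^*)(x)=Q^*(x)$. □

For a nonnegative sequence, write $\overline{\rm av}\,z_t=\limsup_TT^{-1}\sum_{t\le T}z_t$. Let $\chi_t$ indicate that sample $t$ is given to the tree. The key estimate requires that, almost surely,

$$\inf_{G\text{ a step function}}\ \overline{\rm av}\ \chi_t\|F(x_t)-G(x_t)\|=0.\tag{3}$$

We will verify (3) from the sampling assumptions alone.

**Theorem 3.5.** *Run $\mathsf A_J$ and suppose (3) holds. Almost surely, for every $u\ge0$,*

$$\overline{\rm av}\,\big(|Q_{t-1}(x_t)-Q^*(x_t)|-\gamma u\big)^+\le\omega\Big(5\,\overline{\rm av}\,\big(|v_t-V^*(s'_t)|-u\big)^+\Big)+\epsilon_J,$$

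*where $\epsilon_J=2m(J)+2\omega(\sqrt{2/J})$ for finite $J$, and $\epsilon_\infty=0$.*

The proof is in Appendix B. Its main observation is that a batch of $n$ samples supplies the Q-value for at most $4n$ later visits. Each inaccurate target therefore has bounded total weight.

The next result transfers averages along the sample path to integrals. It is proved in Appendix C, using the fact that the whole history of iterates has a short description.

**Theorem 3.6.** *Run Algorithm 1 under Assumption 2.2.*

*(a) Let $Q\mapsto f^Q$ be a fixed map between Borel $[0,1]$-valued functions on $\mathcal X$ that is 1-Lipschitz in the supremum norm. Almost surely,*

$$\frac1T\sum_{t\le T}\big(f^{Q_{t-1}}(x_t)-\mu f^{Q_{t-1}}\big)\to0.$$

*(b) Almost surely, $\mu(U)-T^{-1}\#\{t\le T:x_t\in U\}\to0$, uniformly over unions $U$ of leaves present at time $T$.*

We can now prove the main result.

**Theorem 3.7.** *Let $\phi$ be superlinear and $\delta>0$. Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies the following almost surely.*

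*(i) $\mu|Q_t-Q^*|\to0$.*

*(ii) The greedy policies $\pi_t$, with ties broken in a fixed order, satisfy $\mu(Q^*-Q^{\pi_t})\to0$ and $\mu'(V^*-V^{\pi_t})\to0$.*

*(iii) If each $x_t\sim\mu$ is independent of the earlier samples, then $Q_t(x)\to Q^*(x)$ for $\mu$-almost every $x$.*

*Proof.* By Lemma A.3, step functions approximate $F$ in $L^1(\mu)$. Lemma A.1 then gives (3). Moreover, truncating the densities in Assumption 2.2 shows that for each $\epsilon>0$ there is a constant $C_\epsilon$ with

$$\mu'\Big(\max_af(\cdot,a)\Big)\le C_\epsilon\,\mu f+\epsilon\qquad\text{for all Borel }f:\mathcal X\to[0,1].\tag{4}$$

*Convergence on average.* Put $E(u)=\overline{\rm av}\,\mu(|Q_{t-1}-Q^*|-u)^+$, so that $E(1)=0$. Suppose $E(u)=0$ almost surely. By (4),

$$\overline{\rm av}\,\mu'(|V_{t-1}-V^*|-u)^+=0.$$

Apply Theorem 3.6(a) with

$$f^Q(x)=p^0_x\Big(\big|\max_aQ(\cdot,a)-V^*\big|-u\Big)^+.$$

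Since $f^{Q_{t-1}}(x_t)$ is the conditional mean of $(|v_t-V^*(s'_t)|-u)^+$, Lemma A.2 gives

$$\overline{\rm av}\,(|v_t-V^*(s'_t)|-u)^+=0.$$

Theorem 3.5, followed by Theorem 3.6(a) with $f^Q=(|Q-Q^*|-\gamma u)^+$, now yields $E(\gamma u)=0$. By induction, $E(\gamma^h)=0$ for every $h$. As $E(0)\le\gamma^h+E(\gamma^h)$, we conclude that

$$\frac1T\sum_{t=0}^{T}\mu|Q_t-Q^*|\to0.\tag{5}$$

*The last iterate.* Fix $\theta\in(0,1/2)$ and put $w=\lceil\theta T\rceil$. A leaf present at time $T$ is created at a time $b\le T$ and replaced at a time $b'>T$, possibly infinite. Call it short-lived if $b'-b\le w$. Let $U_T$ be the union of the short-lived leaves.

A short-lived leaf of depth $d$ collects $2^d$ samples during $(T-w,T+w]$. Every visit to its cell up to time $T$ was collected by it or an ancestor, so there were fewer than $2^{d+1}$ such visits. Summing over these leaves gives

$$\#\{t\le T:x_t\in U_T\}\le4w.$$

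By Theorem 3.6(b), $\mu(U_T)\le4\theta+o(1)$. If $x\notin U_T$, then $Q_t(x)=Q_T(x)$ for at least $w$ times $t\in[0,T+w]$. Therefore, by (5),

$$\mu|Q_T-Q^*|\le\mu(U_T)+\frac1w\sum_{t=0}^{T+w}\mu|Q_t-Q^*|\le4\theta+o(1).$$

Letting $\theta\downarrow0$ proves (i).

*Greedy policies.* Put $\Gamma_t=Q^*-Q^{\pi_t}\in[0,1]$. Greediness gives

$$0\le V^*-V^{\pi_t}\le2\max_a|Q_t-Q^*|(\cdot,a)+\max_a\Gamma_t(\cdot,a).\tag{6}$$

The two Bellman equations, (1) and Jensen's inequality give

$$\mu(\Gamma_t-\gamma u)^+\le\omega\big(\mu'(V^*-V^{\pi_t}-u)^+\big).$$

By (i), (4) and (6), if $\mu(\Gamma_t-u)^+\to0$, then $\mu(\Gamma_t-\gamma u)^+\to0$. Starting from $u=1$, we obtain $\mu\Gamma_t\to0$. Another use of (4) and (6) completes (ii).

Part (iii) is proved in Appendix D. □

### 3.4. Arbitrary Trajectories

We now drop Assumption 2.2. Let $s_{t+1}=s'_t$, and let $\mathcal H_t$ be generated by the first $t-1$ samples and $s_t$. Actions may depend on the whole history, subject to

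$$\mathbb P(a_t=a\mid\mathcal H_t)\ge\xi\qquad\text{for all }a,\tag{7}$$

where $\xi>0$ is known. Before $a_t$ is drawn, a predictor outputs $q_t\in[0,1]^{\mathcal A}$. It is *consistent along the trajectory* if $\overline{\rm av}\,\|q_t-Q^*(s_t,\cdot)\|_\infty=0$ almost surely.

**Definition 3.8** (Hanneke, 2021). The process $(x_t)$ has *sublinear measurable visits* (SMV) if, for every countable Borel partition of $\mathcal X$, the number of parts visited by time $T$ is $o(T)$ almost surely.

Every stationary process has SMV. Indeed, by Birkhoff's theorem, the expected limiting frequency of visits outside the first $k$ parts equals their total probability, which tends to zero. This includes stationary deterministic systems. Some null recurrent chains also have SMV, such as simple random walk on $\mathbb Z$.

**Theorem 3.9.** *Let $\phi$ be superlinear.*

*(a) One predictor, depending only on $\phi,\delta,\gamma,\xi$ and the partitions, is consistent along every trajectory satisfying (7) and SMV, in every MDP.*

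*(b) Fix a transition kernel, an initial law, and a behavior strategy that does not use the rewards. If SMV fails, then every predictor is inconsistent for some deterministic reward function, even if it knows the kernel and the strategy.*

The predictor selects among the algorithms $\mathsf A_J$ by a rule of the type introduced by Lepski (1991). Appendix E gives the construction and proof.

## 4. Limits of Convergence

Two constructions show that the hypotheses of Theorem 3.7 matter for every algorithm. Both use $\mathcal S=[0,1)$ and one action. They follow the diagonal method used for negative results in nonparametric estimation (Devroye, 1982; Adams & Nobel, 1998). Proofs are in Appendix F.

**Theorem 4.1.** *Suppose $\phi$ is not superlinear and $\delta>0$. No algorithm satisfies $\int_0^1|Q_t-Q^*|\to0$ in probability for all MDPs with independent uniform states and rewards in $\{0,R_{\max}\}$.*

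Together with Theorem 3.7, this shows that a $\phi$-divergence ball admits a universally consistent algorithm if and only if $\phi$ is superlinear. Total variation, Hellinger and reverse KL balls all fall on the negative side, even with the adversary restricted to absolutely continuous perturbations.

Tabular Q-learning only needs every pair to be visited infinitely often. The corresponding condition on a continuous space is insufficient.

**Theorem 4.2.** *Consider any algorithm with the guarantee in Theorem 3.7(i). There is an MDP whose trajectory visits every set of positive Lebesgue measure infinitely often almost surely, but for which, with positive probability, $Q_t$ does not converge to $Q^*$ in Lebesgue measure.*

## 5. Conclusion

Robust Q-learning can converge on any standard Borel state space, from one trajectory, without regularity of the environment. We characterized both the divergences that permit this and the exploratory trajectories along which robust Q-values can be learned.

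Our results retain bounded rewards, finitely many actions and a discount factor below one. It remains open whether one algorithm can combine universal consistency with optimal rates in smooth environments. It would also be useful to characterize exactly the processes that allow convergence of the whole function, as in Theorem 3.7.

## A. Technical Lemmas

We use three standard results.

**Lemma A.1** (Meyn & Tweedie, 2009, Chapters 13 and 17). *Let $(x_t)$ be a positive Harris recurrent chain with kernel $K$ and invariant probability $\mu$. For every initial law and bounded Borel $f$, we have $T^{-1}\sum_{t\le T}f(x_t)\to\mu f$ almost surely. For every $x$,*

$$\theta_k(x):=\sup_{0\le f\le1}\Big|\frac1k\sum_{j=1}^kK^jf(x)-\mu f\Big|\to0.$$

**Lemma A.2** (Azuma's inequality). *A sum of at most $T$ martingale differences in $[-1,1]$ exceeds $\epsilon T$ in absolute value with probability at most $2e^{-\epsilon^2T/2}$. In particular, averages of uniformly bounded martingale differences tend to zero almost surely.*

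Let $c_d(x)$ be the cell of depth $d$ containing $x$, and let $\mu(f\mid c)$ be the $\mu$-average of $f$ on $c$.

**Lemma A.3** (Lévy's martingale theorem). *If $f$ is bounded and Borel with values in a separable Hilbert space, then $\mu(f\mid c_d(x))\to f(x)$ for $\mu$-almost every $x$, and in $L^1(\mu)$.*

## B. Missing Proof of Theorem 3.5

*Proof.* We ignore the at most $|\mathcal A|$ times at which a root collects the sample. At any other time, $Q_{t-1}(x_t)=\widehat q(I_t)$ for a batch $I_t$ completed earlier. If $\chi_t=1$, this is the batch of the current leaf's parent. Otherwise it is the latest completed private batch of $x_t$.

A tree batch of size $n$ is used at most $4n$ times, because it has at most two children and each collects $2n$ samples. A private batch is used at most $J$ times. Each sample belongs to at most one batch of each kind. Hence, for any nonnegative numbers $z_j$,

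$$\sum_{t\le T}\mathbb E_{I_t}z_j\le5\sum_{j\le T}z_j.\tag{8}$$

Only finitely many samples reach nodes of any fixed depth. Thus $\overline{\rm av}\,m(|I_t|)\le m(J)$, where $m(\infty)=0$.

Apply Lemma 3.4 with $I=I_t$ and $x=x_t$, subtract $\gamma u$, take positive parts, and average. By (8) and the concavity of $\omega$, it remains to prove

$$\overline{\rm av}\,\|\mathbb E_{I_t}Y_j-F(x_t)\|\le\sqrt{2/J}.\tag{9}$$

We split this quantity into bias and noise.

*Bias.* For a private batch, $\mathbb E_{I_t}F(x_j)=F(x_t)$. For a tree batch, take a step function $G$ and put $g_t=\chi_t\|F(x_t)-G(x_t)\|$. Except at finitely many times, $G$ is constant on the parent cell. That cell contains $x_t$ and all $x_j$ with $j\in I_t$, so

$$\|\mathbb E_{I_t}F(x_j)-F(x_t)\|\le g_t+\mathbb E_{I_t}g_j.$$

By (8), the upper average of the bias is at most $6\,\overline{\rm av}\,g_t$. By (3), it is zero.

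*Noise.* Put $\zeta_t=Y_t-F(x_t)$, and consider one kind of batch at a time. For each batch $I$, complete or not, let $n_I$ be its prescribed size. Define

$$S_I(T)=\sum_{j\in I,\ j\le T}\zeta_j,\qquad\Lambda_T=\sum_I\frac{\|S_I(T)\|^2}{n_I}.$$

The batch $I$ receiving sample $t$, if any, is $\mathcal F_{t-1}$-measurable, and

$$\Lambda_t-\Lambda_{t-1}=\frac{2\langle S_I(t-1),\zeta_t\rangle}{n_I}+\frac{\|\zeta_t\|^2}{n_I}.$$

The first term is a martingale difference bounded by $4$, so its sum is $o(T)$ almost surely. For tree batches, the second terms sum to $O(\sqrt T)$ by (2). For private batches, they sum to at most $2T/J$.

The completed batches of one kind have total size at most $T$. By Cauchy–Schwarz,

$$\sum_{I\text{ completed by }T}\|S_I(T)\|\le\sqrt{T\Lambda_T}.$$

A tree batch contributes at most $4\|S_I(T)\|$ to $\sum_{t\le T}\|\mathbb E_{I_t}\zeta_j\|$, and a private batch contributes at most $\|S_I(T)\|$. This sum is therefore at most $T\sqrt{2/J}+o(T)$, which proves (9). □

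## C. Missing Proof of Theorem 3.6

*Proof.* For each $T$, let $\mathcal G_T$ be a deterministic family of sequences $(f_1,\dots,f_T)$ of Borel functions into $[0,1]$. Suppose that $\log|\mathcal G_T|=o(T)$ and that every sequence changes at most $C\sqrt T$ times. We first show that, almost surely,

$$\max_{\mathcal G_T}\frac1T\Big|\sum_{t\le T}(f_t(x_t)-\mu f_t)\Big|\to0.\tag{10}$$

Fix $k$. Shifting indices gives, uniformly over $\mathcal G_T$,

$$\sum_{t\le T}f_t(x_t)=\frac1k\sum_{j=1}^k\sum_{t\le T}f_t(x_{t+j})+O(k\sqrt T).$$

For fixed $j$, the variables $f_t(x_{t+j})-K^jf_t(x_t)$ form a martingale difference sequence as $t$ runs through one residue class modulo $j$. Lemma A.2, a union bound and the Borel–Cantelli lemma show that all these sums are $o(T)$, uniformly over $\mathcal G_T$.

The upper limit in (10) is therefore at most $\overline{\rm av}\,\theta_k(x_t)=\mu\theta_k$. This tends to zero by Lemma A.1 and bounded convergence.

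For (a), round all leaf values down to multiples of $1/T$. This changes each $f^{Q_{t-1}}$ by at most $1/T$. By (2), the rounded sequence $(Q_0,\dots,Q_{T-1})$ is determined by $O(\sqrt T)$ triples consisting of a completion time, a node and a value. There are $O(T)$ nodes of depth at most $1+\log_2T$, so each triple has $O(T^3)$ possibilities. Thus there are $\exp(O(\sqrt T\log T))$ possible sequences, and (10) applies.

For (b), the possible unions of $O(\sqrt T)$ such nodes obey the same count. Apply (10) to the constant sequences formed by their indicators. □

## D. Missing Proof of Theorem 3.7(iii)

*Proof.* Almost surely, every node of positive $\mu$-measure is eventually completed. Let $I(c)$ be the batch of node $c$. For almost every $x$, the successive values of $Q_t(x)$ after initialization are $\widehat q(I(c_d(x)))$, $d\ge0$.

Suppose that, almost surely, $\limsup_t|Q_t-Q^*|\le u$ holds $\mu$-almost everywhere. This is true for $u=1$. It suffices to prove the same statement with $\gamma u$.

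Put $g_t=(|V_t-V^*|-u)^+$ and $\bar g_N=\sup_{t\ge N}g_t$, and write $p^0g$ for the function $x\mapsto p^0_xg$. By Assumption 2.2, $\bar g_N\downarrow0$ holds $\mu'$-almost everywhere. Hence $p^0\bar g_N\downarrow0$ holds $\mu$-almost everywhere.

Given that sample $j$ is collected by $c$, and given all earlier samples, $x_j$ has law $\mu(\cdot\mid c)$. Thus both terms in

$$\eta_c=\big\|\mathbb E_{I(c)}Y_j-\mu(F\mid c)\big\|+\Big|\mathbb E_{I(c)}\big[g_{j-1}(s'_j)-\mu(p^0g_{j-1}\mid c)\big]\Big|$$

are norms of averages of bounded martingale differences. At depth $d$, orthogonality gives $\mathbb E\eta_c^2\le6\cdot2^{-d}$. Consequently,

$$\mathbb E\int\sum_d\eta_{c_d(x)}^2\,\mu(dx)<\infty.$$

So, almost surely, $\eta_{c_d(x)}\to0$ for almost every $x$.

Fix such an outcome. A node of depth $d$ collects no sample before time $2^d$. Applying Lemma A.3 to $F$ and to each $p^0\bar g_N$, we obtain, for almost every $x$ and every $N$,

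$$\mathbb E_{I(c_d(x))}Y_j\to F(x),\qquad\limsup_d\mathbb E_{I(c_d(x))}g_{j-1}(s'_j)\le p^0_x\bar g_N.$$

Let $N\to\infty$. Lemma 3.4 gives $\limsup_t|Q_t(x)-Q^*(x)|\le\gamma u$. □

## E. Missing Proof of Theorem 3.9

*Proof of (a).* We proceed in three steps.

*Step 1: SMV implies (3) for finite $J$.* This step adapts arguments of Blanchard (2022) and Blanchard et al. (2023). Let $D_T=\{x_1,\dots,x_T\}$, without multiplicities, and define the finitely subadditive set function

$$\sigma(B)=\mathbb E\Big[\limsup_T\frac{|D_T\cap B|}{T}\Big].$$

We claim that $\sigma(B_n)\to0$ whenever $B_n\downarrow\varnothing$. Otherwise, for some $\epsilon>0$, we have $\sigma(B_n)>2\epsilon$ for all $n$.

Set $n_1=1$. Given $n_k$, choose $T_k\ge k$ so that, with probability greater than $\epsilon$,

$$|D_T\cap B_{n_k}|>\epsilon T\quad\text{for some }T\in[k,T_k].$$

Then choose $n_{k+1}>n_k$ and $d_k$ so that, with probability at least $1-\epsilon/2$, the set $D_{T_k}$ misses $B_{n_{k+1}}$ and its points lie in distinct cells of depth $d_k$.

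Partition each $B_{n_k}\setminus B_{n_{k+1}}$ by the cells of depth $d_k$, and add the part $\mathcal X\setminus B_1$. For every $k$, with probability at least $\epsilon/2$, more than $\epsilon T$ parts have been visited at some time $T\ge k$. This contradicts SMV and proves the claim.

Consider the Borel sets $B$ for which $\inf_C\sigma(B\triangle C)=0$, where $C$ ranges over finite unions of cells. They form an algebra containing the cells. By the claim, this algebra is closed under increasing unions. It therefore contains every Borel set.

By Helly's selection theorem, the range of $F$ is totally bounded. So $F$ is uniformly within $\epsilon$ of a Borel function taking finitely many values in that range. Approximating its level sets gives a step function $G$, with values in the same range, such that $\sigma(\{\|F-G\|>\epsilon\})\le\epsilon$. Each pair is given to the tree at most $J$ times. Hence

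$$\mathbb E\big[\overline{\rm av}\,\chi_t\|F(x_t)-G(x_t)\|\big]\le(1+\sqrt2J)\epsilon,$$

and (3) follows.

*Step 2: the error of $\mathsf A_J$.* Put

$$d_t=\|Q_{t-1}(s_t,\cdot)-Q^*(s_t,\cdot)\|_\infty,\qquad e(u)=\overline{\rm av}\,(d_t-u)^+.$$

By (7) and Lemma A.2, the left side of Theorem 3.5 is at least $\xi e(\gamma u)$. Also, $|v_t-V^*(s'_t)|\le d_{t+1}$ unless a batch is completed at time $t$. There are at most $T/J+O(\sqrt T)$ such times up to $T$. Thus

$$e(\gamma u)\le\psi_J(e(u)),\qquad\psi_J(z)=\xi^{-1}\big[\omega(5z+5/J)+\epsilon_J\big].$$

Since $e(1)=0$ and $\psi_J$ is nondecreasing, almost surely

$$e(0)\le\kappa(J):=\inf_{h\ge0}\big\{\gamma^h+\psi_J^{\circ h}(0)\big\},$$

where $\psi_J^{\circ h}$ is the $h$-fold composition. For fixed $h$, we have $\psi_J^{\circ h}(0)\to0$ as $J\to\infty$. So $\kappa(J)\to0$, and $\kappa$ depends only on $\phi,\delta,\gamma,\xi$.

*Step 3: selection.* For $k\ge0$, choose $J_k$ with $\kappa(J_k)\le2^{-k}$. Let $q_t^k$ be the vector $Q_{t-1}(s_t,\cdot)$ obtained by running $\mathsf A_{J_k}$ on the observed history. Let $k_t$ be the largest $k\in\{0,\dots,t\}$ such that

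$$\sum_{j\le t}\|q_j^i-q_j^{i-1}\|_\infty\le2^{2-i}t\qquad\text{for all }1\le i\le k.\tag{11}$$

The predictor outputs $q_t=q_t^{k_t}$.

By Step 2, $\overline{\rm av}\,\|q_t^i-q_t^{i-1}\|_\infty\le3\cdot2^{-i}$. Each test in (11) therefore holds eventually, so $k_t\to\infty$. Applying (11) at the last time $t\le T$ with $k_t\ge i$ gives

$$\sum_{t\le T}\mathbb 1\{k_t\ge i\}\|q_t^i-q_t^{i-1}\|_\infty\le2^{2-i}T.$$

Summing over $i>k$ yields $\overline{\rm av}\,\|q_t-q_t^k\|_\infty\le2^{2-k}$. The predictor's upper average error is thus at most $5\cdot2^{-k}$ for every $k$, and so is zero. □

*Proof of (b).* We use the random-label argument of Hanneke (2021). Take a partition whose number $N_T$ of visited parts satisfies $\mathbb E[\limsup_TN_T/T]>0$. Independently assign each part the reward $0$ or $R_{\max}$ with equal probabilities. The state-action trajectory is independent of this assignment.

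Condition on that trajectory and on the predictor's internal randomness. When $x_t$ first enters a part, $q_t$ does not depend on that part's reward. By monotonicity of the Bellman operator, raising this reward from $0$ to $R_{\max}$ raises $Q^*(x_t)$ by at least $R_{\max}$. The conditional expected error at time $t$ is therefore at least $R_{\max}/2$.

The conditional reverse Fatou lemma gives

$$\mathbb E\big[\overline{\rm av}\,\|q_t-Q^*(s_t,\cdot)\|_\infty\big]\ge\frac{R_{\max}}2\,\mathbb E\Big[\limsup_T\frac{N_T}{T}\Big]>0.$$

By Fubini's theorem, the predictor is inconsistent for some fixed assignment. □

## F. Missing Proofs of Theorems 4.1 and 4.2

Write $R=R_{\max}=1-\gamma$. We may assume that the algorithm's outputs lie in $[0,1]$.

*Proof of Theorem 4.1.* Convexity and the failure of superlinearity give $C<\infty$ with $\phi(z)\le C(z-1)$ for $z\ge1$. Since $\phi$ is continuous at $1$, we can choose $\lambda\in(0,1)$ with $\phi(1-\lambda)+C\lambda\le\delta$.

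Suppose $r\in\{0,R\}$ and $\mathbb P(r=0)=\epsilon>0$. Then

$$L=1-\lambda+(\lambda/\epsilon)\mathbb 1\{r=0\}$$

is feasible. Hence $\rho(r)\le(1-\lambda)R$, however small $\epsilon$ is.

Consider models in which $f(s)=\mathbb P(r=0\mid s)$ takes finitely many values and vanishes on $[0,1/2)$. Transitions are uniform, so $Q^*$ is well defined and equals the robust reward plus a constant. Put

$$\Psi(Q)=\frac1R\Big(\int_0^{1/2}Q-\int_{1/2}^1Q\Big).$$

If $f>0$ throughout $[1/2,1)$, then $\Psi(Q^*)\ge\lambda/2$. If $f=\mathbb 1_B$ for some $B\subset[1/2,1)$, then $\Psi(Q^*)$ is the Lebesgue measure of $B$.

Suppose an algorithm is consistent on all these models. Set $n_0=1$ and construct random sets $B_1,B_2,\dots$ as follows.

1. Choose $\epsilon_k$, the reciprocal of an integer, with $\epsilon_k\le2^{-k}\min\{\lambda/4,1/n_{k-1}\}$.
2. Let $f_k=1$ on $B_1\cup\dots\cup B_{k-1}$, and $f_k=\epsilon_k$ on the rest of $[1/2,1)$. There are finitely many possible $f_k$. Choose $n_k>n_{k-1}$ so that $\mathbb P(\Psi(Q_{n_k})\ge\lambda/4)\ge3/4$ under each of them.
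3. Cut $[1/2,1)$ into $8n_k^2$ equal intervals, and cut each into $1/\epsilon_k$ equal pieces. Form $B_k$ by choosing one piece uniformly from each interval, independently of all other choices.

The set $B=\bigcup_kB_k$ has measure at most $\lambda/8$. Consider the model $f=\mathbb 1_B$, averaged over $B$.

If no two of $s_1,\dots,s_{n_k}$ share an interval of stage $k$, then the indicators $\mathbb 1_{B_k}(s_t)$ for states in the right half are independent Bernoulli variables with mean $\epsilon_k$. We can thus couple the first $n_k$ samples with those from $f_k$. The coupling fails only if two states share an interval or some state lies in $\bigcup_{j>k}B_j$. These events have probabilities at most $1/8$ and $2^{-k}$.

Therefore $\mathbb P(\Psi(Q_{n_k})\ge\lambda/4)\ge1/2$ for $k\ge3$. But $\Psi(Q^*)\le\lambda/8$ for every realization of $B$. Consistency and bounded convergence force this probability to tend to zero, a contradiction. □

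*Proof of Theorem 4.2.* Take any finite history of states and rewards in which the reward is a function of the state. Continue it with independent uniform states, all with reward $R$. We first claim that the algorithm satisfies $\int Q_t\to1$ almost surely on this input.

To see this, form an MDP in which the listed states keep their rewards. From each, move with equal probabilities to a uniformly chosen listed state or to a uniform point of $[0,1)$. All other states have reward $R$ and uniform transitions. Assumption 2.2 holds with $\mu$ equal to Lebesgue measure, and $Q^*=1$ almost everywhere. Started at the first listed state, the chain follows the history and then leaves the list with positive probability. The claim follows from consistency.

Now draw independent uniform points $z_{k,j}$, for $k\ge1$ and $1\le j\le\ell_k$, with lengths $\ell_k$ chosen below. Call all other states ordinary. Start from a uniform state and use these dynamics:

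- An ordinary state has reward $0$. It moves to $z_{k,1}$ with probability $4^{-k}$ for each $k$, and otherwise to a uniform point.
- The state $z_{k,j}$ has reward $R$. It moves to $z_{k,j+1}$ if $j<\ell_k$, and otherwise to a uniform point.

Almost surely the points are distinct. For any such choice, the chain makes infinitely many uniform moves, and so visits each set of positive Lebesgue measure infinitely often. Also $Q^*\le\gamma$ at every ordinary state.

With probability $3/4$, path $k$ is entered before any path of larger index. Condition on this event and average over the points. The law of the history before that entry depends only on $\ell_1,\dots,\ell_{k-1}$. The next $\ell_k$ states are independent and uniform, independent of that history, and have reward $R$.

By the claim, we can choose $\ell_k$ recursively so that

$$\mathbb P\Big(\int Q_t>\frac{1+\gamma}2\text{ for some }t\ge k\Big)\ge\frac12.$$

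These events decrease with $k$. By Fubini's theorem, for some fixed choice of distinct points, $\int Q_t>(1+\gamma)/2$ infinitely often with positive probability. Since $\int Q^*\le\gamma$, convergence in Lebesgue measure fails on that event. □
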